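# Approximating k-Steiner Forest via the Demand Graph: A Trichotomy for Hereditary Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-Steiner forest problem we are given an undirected $n$-vertex network with non-negative edge costs, a set of distinct vertex pairs called demands, and an integer $k$. The task is to buy a cheapest forest in which at least $k$ demands are connected. When the demands form a star, this is the $k$-MST problem, which has a constant-factor approximation. For unrestricted demands, the best published ratio in terms of $n$ is $\tilde O(n^{1/4})$. We ask which demand graphs behave like the star when the network is arbitrary.

We answer this question for every class of demand graphs closed under induced subgraphs. There are exactly two obstructions: matchings, and $t$-cliques with $t$ pendant neighbors at each vertex. If a class contains either family in full, the unrestricted problem reduces to it with no loss in cost. Every other class admits a constant-factor approximation. The main ingredient is a deterministic polynomial-time $O(\sqrt\theta)$-approximation, where $\theta$ is a parameter of the demand graph that is at most its independence number. Under the Almost-Exponential Time Hypothesis, this dependence on $\theta$ is optimal up to a constant factor.

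## 1 Introduction

The input to the *$k$-Steiner forest* problem is an undirected graph $G=(V,E)$ on $n$ vertices, with edge costs $c:E\to\mathbb Q_{\ge0}$, a set $\mathcal D$ of $d$ distinct unordered pairs of vertices, and an integer $1\le k\le d$. The pairs are called *demands*, and a subgraph *connects* a demand when both of its vertices lie in one component. We seek a cheapest forest connecting at least $k$ demands. The *demand graph* $H$ is the simple graph whose edges are the demands and whose vertices are their endpoints.

Hajiaghayi and Jain [15] introduced the problem and related it to densest $k$-subgraph. Segev and Segev [20] gave an $O(\min\{n^{2/3},\sqrt d\}\log d)$-approximation, and the dependence on $n$ has since been reduced to $O(n^{1/4}\log^{12}n)$ by Zhao and Xiao [21].

Our starting point is a pair of observations in [20]. First, unlike in ordinary Steiner forest, one cannot simplify $H$ by breaking its cycles, so the actual shape of $H$ matters. Second, when $H$ is a star the problem is rooted $k$-MST, which has a 2-approximation [12]. This suggests a question that appears not to have been raised: *which demand graphs allow a constant-factor approximation on every network?*

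### 1.1 Results and techniques

Borrowing a term from Gutman [14], we call a graph *$t$-thorny* if it can be built as follows. Take any graph on $t$ vertices, called the *core*, and attach to each core vertex a number of new pendant vertices strictly greater than its degree in the core. Two examples are the matching $M_t$ with $t$ edges, and the *thorny clique* $K_t^+$, a $t$-clique with $t$ pendant vertices at each clique vertex. The *thorn number* $\theta=\theta(H)$ is the largest $t$ for which $H$ has an induced $t$-thorny subgraph.

**Theorem 1.** *The $k$-Steiner forest problem has a deterministic polynomial-time $O(\sqrt\theta)$-approximation. Neither the hidden constant nor the exponent of the running time depends on $\theta$, and $\theta$ need not be known.*

The following cases illustrate the scope of this bound.

- Complete multipartite graphs and threshold graphs have $\theta=1$, since they contain neither an induced $M_2$ nor an induced four-vertex path.
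- For bipartite $H$, the thorn number is at most twice the size of a largest induced matching.
- The thorn number never exceeds the independence number. The ratio is therefore $O(\sqrt{\log n})$ for almost all demand graphs, even if the network is chosen adversarially afterwards.

We know of no earlier subpolynomial guarantee on general networks for these families (with bounded induced matchings in the bipartite case). Since $\theta\le\min\{n/2,d\}$, Theorem 1 also implies the guarantee of [20] and the $O(\sqrt n)$ bound of [13]. It improves on [21] whenever $\theta\le\sqrt n$, though it does not lower the worst-case exponent in $n$.

The square root is the right dependence. Our lower bound assumes the *Almost-Exponential Time Hypothesis* (Almost-ETH) of Manurangsi [16]: for no constant $\delta>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-\delta}})$.

**Theorem 2.** *Assume Almost-ETH, and fix an integer $t\ge2$ and $\varepsilon>0$. No polynomial-time algorithm achieves ratio $\sqrt t-\varepsilon$ on instances with $\theta\le t$, even when $G$ is a tree with costs in $\{0,1\}$.*

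A graph class is *hereditary* if it is closed under taking induced subgraphs. Theorem 1 leads to a classification of all such classes.

**Theorem 3.** *Let $\mathcal H$ be a hereditary class, and restrict $k$-Steiner forest to instances with $H\in\mathcal H$.*

1. *If the graphs in $\mathcal H$ have a bounded number of edges, the problem is solvable in polynomial time.*
2. *If they do not, but $\mathcal H$ omits some matching and some thorny clique, the problem is APX-hard and has a constant-factor approximation.*
3. *If $\mathcal H$ contains all matchings or all thorny cliques, the unrestricted problem reduces to it in polynomial time with solution costs preserved. Under Almost-ETH, it then has no polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation for any fixed $\varepsilon>0$.*

The number of pendant vertices matters here. A clique with just one pendant neighbor at each vertex has $\theta=1$.

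**Budgeted augmentation.** As in [20], the central subroutine looks for a cheap subgraph that connects many new demands without greatly exceeding a budget. Given a set $F$ of edges already bought, call a demand *open* if $F$ does not connect it. Section 2 proves the following.

**Theorem 4.** *There are an absolute constant $\gamma>0$ and a deterministic polynomial-time algorithm with the following behavior. Given $F\subseteq E$, a vertex $r$, a budget $\Delta>0$, and integers $1\le q\le d$ and $1\le m\le n$, it returns $Q\subseteq E$ with $c(Q)\le4m\Delta$. If $m\ge\sqrt\theta$ and some tree through $r$ of cost at most $\Delta$ connects exactly $q$ open demands, then $F\cup Q$ connects at least $\gamma q$ open demands.*

**Why independent sampling works.** A linear program supplies a distribution over cheap trees whose marginals support a fractional packing of demand stars. Independently sampled stars must often have demands between them, since otherwise they would contain a large thorny graph. A union of $O(m)$ sampled trees has cost linear in $m$, but benefits from $m^2$ pairs of trees. This is the source of the square root.

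One difficulty is that deleting connected demands can increase the thorn number. Two cliques joined by a perfect matching have $\theta\le2$, yet once each clique is connected, only the matching is left. We handle this by measuring how concentrated the stars are on components of $F$, and charging that concentration to open demands.

**Avoiding logarithmic losses.** The stars come in logarithmically many sizes. We use all sizes at once, by guessing a rounded degree sequence from among $O(n^2)$ possibilities. Greedy repetition of Theorem 4 would lose another logarithm. Section 3 avoids this by periodically discarding all purchased edges and reconnecting most of the current demands from scratch.

### 1.2 Related work

After [20], Gupta, Hajiaghayi, Nagarajan and Ravi [13] obtained the ratio $O(\min\{\sqrt n,\sqrt k\})$. Dinitz, Kortsarz and Nutov [9] improved the exponent for nearly uniform costs. For general costs, Chlamtáč [8] reached $n^{0.3+\varepsilon}$, followed by the randomized algorithm of [21]. Conditional lower bounds appear in [16, 17]. Bateni and Hajiaghayi [4] studied demands with a product structure, in Euclidean rather than arbitrary metrics.

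Classifications by demand pattern are known for the parameterized complexity of disjoint paths [18], directed Steiner network [11], and shallow-light Steiner network [2]. Closest in spirit to our work is the result of Chekuri and Madan [7] that undirected multicut has a 2-approximation when the demand graph excludes a fixed induced matching. For $k$-Steiner forest this exclusion does not suffice, as thorny cliques have no induced $M_2$.

Several of our tools are borrowed. Imposing a budget inside a density subroutine is the idea of [20]. We decompose fractional trees using a theorem of Bang-Jensen, Frank and Jackson [3], in the algorithmic form of Post and Swamy [19]. Section 3 adapts the way Blum, Ravi and Vempala [6] removed a logarithm for $k$-MST, using an algorithm for connecting nearly all terminals. For forests, bicriteria guarantees of the latter kind were studied in [1].

### 1.3 Notation

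We identify subgraphs with their edge sets. We write $c(F)$ for the cost of $F$ and $\mathcal D(F)$ for the demands it connects. Instances are assumed feasible, and OPT is the optimal cost. For $u\in\mathbb R^V$ and $P\subseteq V$, let $u(P)=\sum_{v\in P}u_v$. The word *adjacent* always refers to $H$. We make no attempt to optimize constants.

## 2 A Bicriteria Augmentation Algorithm

This section proves Theorem 4. The vertex sets of the components of $(V,F)$ are called *blocks*, so a demand is open exactly when its endpoints lie in different blocks. An *arc* is an ordered pair $(a,b)$ such that $\{a,b\}$ is an open demand. For $u,u'\in\mathbb R^V$, define
$$\langle u,u'\rangle=\sum_{\text{arcs }(a,b)}u_au'_b .$$
For a non-negative function $z$ on the arcs, $|z|$ is its total value, and $z(P)$ is its total value on arcs with an endpoint in the block $P$. All sums over $P$ range over blocks.

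### 2.1 Interaction between random stars

An *$s$-star* is a pair $(a,L)$, where the *center* $a$ is adjacent to every vertex of $L$ and $|L|=s\ge1$. The vertices of $L$ are its *leaves*; they may be adjacent to one another. The next lemma is the only place where the analysis uses the definition of $\theta$.

**Lemma 5.** *Let $(a,L)$ be a random $s$-star, and put $\alpha_v=\Pr[a=v]$ and $\beta_v=\Pr[v\in L]/s$. Then*
$$\eta:=s\langle\beta,\beta\rangle+\langle\alpha,\beta\rangle+\frac{\langle\alpha,\alpha\rangle}{s}+\sum_P\big(\alpha(P)^2+\beta(P)^2\big)>\frac1{128\,\theta}.$$

*Proof.* Suppose that $\eta\le1/(128\theta)$. Draw $t=16\theta$ independent stars $(a_i,L_i)$. We will extract a thorny graph from them by deletion.

A *slot* is a pair $(i,b)$ with $b\in L_i$, so there are $ts$ slots. Call $(i,b)$ *dirty* if, for some $j\ne i$, the vertex $b$ lies in the block of $a_j$, or forms an open demand with $a_j$, or forms an open demand with a vertex of $L_j$. Let $Y$ count the dirty slots, and let $Z$ count the ordered pairs $i\neq j$ with $a_i$ adjacent to $a_j$. Adjacent vertices either share a block or form an open demand. Hence
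$$\mathbb E[Y]\le t^2s\Big(\sum_P\alpha(P)\beta(P)+\langle\alpha,\beta\rangle+s\langle\beta,\beta\rangle\Big),\qquad \mathbb E[Z]\le t^2\Big(\langle\alpha,\alpha\rangle+\sum_P\alpha(P)^2\Big).$$
Since $\sum_P\alpha(P)\beta(P)\le\eta/2$, we get
$$\mathbb E[Y+Z]\le2t^2s\eta\le ts/4. \tag{2.1}$$

If $(i,b)$ is not dirty, then $b$ is neither equal nor adjacent to any $a_j$ with $j\ne i$. In particular, $b\notin L_j$. The slots that are not dirty therefore correspond to distinct vertices, none of which is a center. Let $\Lambda$ be the set of these vertices. Every edge of $H[\Lambda]$ lies within one star or within one block.

Take an inclusion-maximal induced matching $M$ in $H[\Lambda]$. It has at most $\theta$ edges. Delete from $\Lambda$ every vertex that shares a star or a block with an endpoint of $M$, including the endpoints themselves. The surviving vertices are independent, because an edge between two of them would extend $M$.

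Let $W$ be the number of deleted vertices, and let $X_P=\sum_i|L_i\cap P|$. The deletion involves at most $2\theta$ stars and $2\theta$ blocks, so by Cauchy–Schwarz,
$$W\le2\theta s+\Big(2\theta\sum_PX_P^2\Big)^{1/2}.$$
Expanding $X_P^2$ and separating the terms $i\ne j$ from the terms $i=j$ gives $\mathbb E\sum_PX_P^2\le t^2s^2\eta+ts^2$. By Jensen's inequality,
$$\mathbb E[W]\le\frac{ts}8+ts\Big(2\theta\eta+\frac{2\theta}t\Big)^{1/2}\le\frac{ts}8+ts\Big(\frac1{64}+\frac18\Big)^{1/2}=\frac{ts}2. \tag{2.2}$$

By (2.1) and (2.2), some outcome has $Y+Z+W\le3ts/4$. Charge star $i$ one unit for each of its dirty or deleted leaves, and one unit for each $j\ne i$ with $a_j$ adjacent to $a_i$. At least $t/4=4\theta$ stars are charged less than $s$. Each of them has more surviving leaves than adjacent centers. Their centers are distinct, since each has a leaf adjacent to no other $a_j$. These centers and their surviving leaves induce a thorny graph with at least $4\theta$ core vertices, a contradiction. ∎

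We will use the lemma in a fractional form.

**Corollary 6.** *Let $z\ge0$ be a function on the arcs and $s\ge1$ an integer. Put $y_a=\frac1s\sum_bz_{ab}$ and $\ell_b=\sum_az_{ab}$. If $z_{ab}\le y_a$ for every arc, then*
$$\langle y+\ell,y+\ell\rangle+\frac1s\sum_Pz(P)^2\ge\frac{|z|^2}{128\,\theta s}.$$

*Proof.* Assume $|z|>0$. Choose a center $a$ with probability $\alpha_a=sy_a/|z|$. The numbers $z_{ab}/y_a$ lie in $[0,1]$ and sum over $b$ to the integer $s$, so they are the marginals of a random set $L$ of exactly $s$ neighbors of $a$. The resulting star has $\beta=\ell/|z|$. Multiplying Lemma 5 by $|z|^2/s$ yields
$$\langle\ell,\ell\rangle+\langle y,\ell\rangle+\langle y,y\rangle+\frac1s\sum_P\big((s\,y(P))^2+\ell(P)^2\big)\ge\frac{|z|^2}{128\,\theta s}.$$
No arc lies within a block, so $z(P)=s\,y(P)+\ell(P)$, and the claim follows. ∎

### 2.2 A linear program guided by a degree profile

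**Profiles.** A *profile* is a list of pairs of positive integers $(N_0,s_0),\dots,(N_h,s_h)$ of the following form. For some powers of two with $2^{\lceil\log_2n\rceil}\ge D_0\ge\dots\ge D_{h-1}\ge2^{h-1}$, we have
$$(N_i,s_i)=(2^i,\,D_i/2^i)\ \text{ for } i<h,\qquad (N_h,s_h)=\big(\lceil\sqrt{2q}\,\rceil,\,1\big).$$
In addition, we require
$$\sum_{i=0}^hN_i^2s_i\le12q. \tag{2.3}$$
Informally, *scale* $i$ stands for $N_i$ stars with $s_i$ leaves each.

With $p=\lceil\log_2n\rceil+1$, a profile is determined by a non-increasing sequence of at most $p$ terms drawn from $p$ values. There are thus at most $\binom{2p}p=O(n^2)$ profiles, and we try them all.

**The program.** Contract each block of $G$ to a node, discard loops, and let $R$ be the block of $r$. Let $G'$ be the subgraph induced by the nodes at distance at most $\Delta$ from $R$. The variables are:

- $w_e\ge0$ for each edge of $G'$;
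- $x_P\in[0,1]$ for each block, fixed to $0$ outside $G'$;
- $y^i_a\ge0$ for each scale and vertex, and $z^i_{ab}\ge0$ for each scale and arc.

For a vertex $v$, we write $x_v$ for the variable of its block. For an open demand, we abbreviate $f_{ab}=\sum_iN_i(z^i_{ab}+z^i_{ba})$. The constraints are
$$\sum_ec(e)w_e\le\Delta,\qquad w(\delta(S))\ge x_P\quad\text{for all } S\subseteq V(G')\setminus\{R\},\ P\in S, \tag{2.4}$$
$$z^i_{ab}\le y^i_a,\qquad\sum_bz^i_{ab}\le s_iy^i_a,\qquad\sum_ay^i_a\le N_i, \tag{2.5}$$
$$\sum_i\Big(y^i_v+\sum_az^i_{av}\Big)\le3x_v, \tag{2.6}$$
$$z^i(P)\le N_is_ix_P, \tag{2.7}$$
$$f_{ab}\le\min\{x_a,x_b\}, \tag{2.8}$$
$$\sum_iN_i|z^i|\ge q/2. \tag{2.9}$$
Here $\delta(S)$ is the set of edges of $G'$ leaving $S$, and (2.5)–(2.8) are imposed for all values of their free indices. The left side of (2.9) equals the sum of $f_{ab}$ over open demands. The cut constraints can be separated by minimum cut computations, so the program is solvable in polynomial time.

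**Lemma 7.** *If a tree $T^*$ through $r$ has cost at most $\Delta$ and connects exactly $q$ open demands, then the program is feasible for some profile.*

*Proof.* Let $w$ and $x$ indicate the edges of $G'$ and the blocks used by $T^*$. These satisfy (2.4).

Consider the graph formed by the $q$ demands. List its vertices as $v_1,v_2,\dots$ by non-increasing degree in this graph, and call $j$ the *rank* of $v_j$. Let $D_i$ be $\deg(v_{2^i})$ rounded up to a power of two. Let $h\geq 1$ be the first index for which $v_{2^h}$ does not exist or $D_h<2^h$.

For $i<h$, the vertices with rank in $[2^i,2^{i+1})$ are called *high* and have scale $i$. All others are *low* and have scale $h$. If low vertices exist, then $\deg(v_{2^h})<2^h$ and $2^h\deg(v_{2^h})\le2q$. Every low vertex therefore has degree less than $\sqrt{2q}\le N_h$.

To verify (2.3), note that
$$\sum_{i<h}N_i^2s_i=\sum_{i<h}2^iD_i\le2\sum_{i<h}2^i\deg(v_{2^i})\le4\sum_j\deg(v_j)=8q .$$
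The second inequality holds because the interval $(2^{i-1},2^i]$ contains at least $2^{i-1}$ ranks, each of degree at least $\deg(v_{2^i})$. Since $N_h^2\le4q$, we have a valid profile.

Orient each of the $q$ demands from its smaller rank to its larger rank. Keep all arcs leaving low vertices; these also end at low vertices. If $g$ arcs enter a vertex $b$ from high vertices, keep the $\lceil g/2\rceil$ of them whose sources have the largest ranks. Now set:

- $z^i_{ab}=1/N_i$ for each kept arc whose source $a$ has scale $i$;
- $y^i_a=1$ for each high vertex $a$ of scale $i$;
- $y^h_a=\sum_bz^h_{ab}$ for each low vertex $a$.

All other $y$ and $z$ variables are zero.

We have $f_{ab}=1$ on the kept demands, of which there are at least $q/2$, and $f_{ab}=0$ elsewhere. This gives (2.8) and (2.9).

For $i<h$, constraint (2.5) holds because scale $i$ has at most $N_i$ vertices, each of degree at most $D_i=N_is_i$. For $i=h$, it holds because $s_h=1$ and $\sum_ay^h_a\le q/N_h\le N_h$. It follows that $|z^i|\le N_is_i$, which gives (2.7).

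It remains to check (2.6) at a vertex $v$ of $T^*$. Suppose that $g\ge1$ arcs enter $v$ from high vertices. The source of each kept one has rank at least $\lceil g/2\rceil$, so its scale satisfies $N_i\ge\lceil g/2\rceil/2$. These arcs therefore contribute at most $2$ in total. The remaining contribution is $1$ if $v$ is high, and at most $\deg(v)/N_h\le1$ if $v$ is low. ∎

### 2.3 Rounding by independent trees

We first show that a feasible solution has a large quadratic value once its marginals are multiplied by $m$.

**Lemma 8.** *If $m\ge\sqrt\theta$, every feasible solution satisfies*
$$\Phi:=\sum_{\text{open }\{a,b\}}\min\{1,mx_a\}\cdot\min\{1,mx_b\}\ge2^{-36}q .$$

*Proof.* Call a block $P$, and each of its vertices, *heavy* if $mx_P\ge1$.

**Case 1: demands with a heavy endpoint have total $f$-value at least $q/4$.** If $a$ is heavy, the demand $\{a,b\}$ contributes $\min\{1,mx_b\}\ge x_b\ge f_{ab}$. Hence $\Phi\ge q/4$.

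**Case 2: their total $f$-value is less than $q/4$.** Set $x$ and all $y^i$ to zero on heavy vertices, and set all $z^i$ to zero on arcs with a heavy endpoint. Constraints (2.5)–(2.8) still hold, and $\sum_iN_i|z^i|\ge q/4$. The original value of $\Phi$ is at least $\frac{m^2}2\langle x,x\rangle$ for the modified $x$.

Next, whenever $\sum_bz^i_{ab}<s_iy^i_a/96$, set $z^i$ to zero on all arcs leaving $a$. This preserves (2.5)–(2.8). By (2.5) and (2.3), it reduces $\sum_iN_i|z^i|$ by at most $\sum_iN_i^2s_i/96\le q/8$. Cauchy–Schwarz now gives
$$\sum_i\frac{|z^i|^2}{s_i}\ge\frac{\big(\sum_iN_i|z^i|\big)^2}{\sum_iN_i^2s_i}\ge\frac q{768}. \tag{2.10}$$

Let $\sigma_i=\max\{1,\lfloor s_i/96\rfloor\}$, so that $s_i/192\le\sigma_i\le s_i$. Define
$$\bar y^i_a=\frac1{\sigma_i}\sum_bz^i_{ab},\qquad u^i_v=\bar y^i_v+\sum_az^i_{av}.$$
We claim that $z^i_{ab}\le\bar y^i_a$. This is immediate if $\sigma_i=1$ or $z^i_{ab}=0$. Otherwise $\sigma_i\le s_i/96$ and the arcs leaving $a$ survived, so $\bar y^i_a\ge y^i_a\ge z^i_{ab}$.

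Corollary 6 therefore applies to each $z^i$ with star size $\sigma_i$. Summing over the scales and using (2.10), we obtain
$$\sum_i\langle u^i,u^i\rangle+\sum_i\sum_P\frac{z^i(P)^2}{\sigma_i}\ge\frac q{128\cdot768\,\theta}. \tag{2.11}$$

Both terms on the left are controlled by $\langle x,x\rangle$. By (2.5) we have $\bar y^i\le192y^i$, so (2.6) gives $\sum_iu^i\le576x$. All entries are non-negative, and hence the first term is at most $576^2\langle x,x\rangle$. For the second term,
$$\sum_i\sum_P\frac{z^i(P)^2}{\sigma_i}\le192\sum_Px_P\sum_iN_iz^i(P)=192\sum_{\text{arcs }(a,b)}x_af_{ab}\le192\langle x,x\rangle .$$
The first inequality applies (2.7) to one factor $z^i(P)$, and the last applies (2.8).

Since $128\cdot768\cdot(576^2+192)<2^{35}$, inequality (2.11) implies $\langle x,x\rangle\ge2^{-35}q/\theta$. The lemma follows from $m^2\ge\theta$. ∎

To turn $x$ into subgraphs, we use the following arborescence packing theorem [3, 19]. Suppose a digraph with root $R$ has non-negative rational arc weights, and at every other node the entering weight is at least the leaving weight. Then one can compute in polynomial time an explicit distribution over out-arborescences rooted at $R$, not necessarily spanning, with two properties. Each arc is used with probability at most its weight. Each node $P\neq R$ is reached with probability at least $\min\{1,\lambda_P\}$, where $\lambda_P$ is the maximum flow value from $R$ to $P$.

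**Lemma 9.** *Given $(w,x)$ satisfying (2.4), we can compute in polynomial time an explicit distribution over connected subgraphs of $G'$ that contain $R$ and cost at most $2\Delta$, such that each block $P$ appears with probability at least $x_P/5$.*

*Proof.* Replace each edge $e$ by two opposite directed edges of weight $w_e$, and apply the packing theorem. Ignoring directions, we get a random tree $T$ with $\Pr[P\in T]\ge x_P$ and $\mathbb E[c(T)]\le2\Delta$.

Walk around each tree $T$ along a tour of length $2c(T)$. Group the node visits by the interval $[j\Delta,(j+1)\Delta)$ containing their position on the tour. This covers the nodes of $T$ by at most $2c(T)/\Delta+1$ subwalks, each of cost at most $\Delta$. Join each subwalk to $R$ by a shortest path, which costs at most $\Delta$ by the definition of $G'$.

Give each resulting piece the probability of its tree as its weight. The total weight is at most $5$, and the pieces containing $P$ have weight at least $x_P$. Normalizing completes the proof. ∎

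**Proof of Theorem 4.** If no profile gives a feasible program, return $Q=\emptyset$. By Lemma 7, this does not happen when the promised tree exists. Otherwise, take any feasible solution and draw $2m$ independent subgraphs from Lemma 9. Let $Q$ be the edges of $G$ corresponding to their union. Every outcome has $c(Q)\le4m\Delta$.

Fix an order $(a,b)$ for each open demand. Count the demand if the block of $a$ appears in one of the first $m$ samples and the block of $b$ appears in one of the last $m$. Every counted demand is connected by $F\cup Q$. The probability of being counted is at least
$$\big(1-e^{-mx_a/5}\big)\big(1-e^{-mx_b/5}\big)\ge\frac1{36}\min\{1,mx_a\}\min\{1,mx_b\},$$
where we used $1-e^{-\xi/5}\ge\min\{1,\xi\}/6$ for $\xi\ge0$. When $m\ge\sqrt\theta$, Lemma 8 shows that the expected count is at least $\gamma q$ with $\gamma=2^{-42}$.

The distribution has polynomial support, and the expected count can be computed exactly after any of the samples have been fixed. The method of conditional expectations thus makes the algorithm deterministic. ∎

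## 3 The k-Steiner Forest Algorithm

We now prove Theorem 1. Fix an optimal forest $F^*$ and a set $\mathcal D^*$ of exactly $k$ demands that it connects.

**Initial assumptions.** Let $E_0$ be the set of zero-cost edges. If $E_0$ connects $k$ demands we are done, so assume $\mathrm{OPT}>0$. Define
$$\mathcal B=\{2^jc(e):\ c(e)>0,\ 0\le j\le\lceil\log_2n\rceil\}.$$
For every forest of cost $C>0$, this set meets $[C,2C]$, as one sees by considering the most expensive edge of the forest.

We run the algorithm below for every $B\in\mathcal B$ and $1\le m\le n$, and keep the cheapest feasible output. Each run takes polynomial time. It suffices to analyze a run with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$ and $m=\lceil\sqrt\theta\rceil$.

**Candidates.** Given $F$, apply Theorem 4 for all $r\in V$, all $1\le q\le d$, and all $\Delta\in\mathcal B$ with $\Delta\le2B$. The *gain* of an output $Q$ is $|\mathcal D(F\cup Q)|-|\mathcal D(F)|$. Outputs of positive gain are called *candidates*, and the *density* of a candidate is its cost divided by its gain. Every candidate costs at most $8mB$.

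**Lemma 10.** *If $F\supseteq E_0$ leaves at least $g>0$ demands of $\mathcal D^*$ open, then some candidate has density at most $8mB/(\gamma g)$.*

*Proof.* By averaging, some component $T$ of $F^*$ connects $q\ge1$ open demands and has $c(T)/q\le B/g$. Its cost is positive, since otherwise it would lie inside one block. Choose $r\in V(T)$ and $\Delta\in\mathcal B\cap[c(T),2c(T)]$. For these parameters, Theorem 4 gives cost at most $8m\,c(T)$ and gain at least $\gamma q$. ∎

**The algorithm.** The algorithm works in phases. A phase passes only a set $U$ of demands to its successor, and its edges are discarded.

1. Set $U\leftarrow\emptyset$ and $\kappa\leftarrow k$.
2. While $\kappa\ge1$:

   (a) Apply the 3-approximation for prize-collecting Steiner forest [15] to the demands $U$, each with penalty $B/\kappa$. The objective is edge cost plus the penalties of unconnected demands. Let $F$ be the output together with $E_0$.

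   (b) While $|\mathcal D(F)|<k$ and some candidate for $F$ has density at most $16mB/(\gamma\kappa)$, add that candidate to $F$.

   (c) If $|\mathcal D(F)|\ge k$, return a spanning forest of $F$. Otherwise set $U\leftarrow\mathcal D(F)$ and $\kappa\leftarrow\kappa/2$.

**Analysis.** The phases drive $U$ toward $\mathcal D^*$ until one of them succeeds.

**Lemma 11.** *Every phase begins with $|U|<k$ and $|\mathcal D^*\setminus U|\le\kappa$. Moreover, some phase returns a solution.*

*Proof.* Both inequalities hold initially. Suppose that a phase does not return. Then $|\mathcal D(F)|<k$, and step 2(b) has run out of suitable candidates. By Lemma 10 with $g=\kappa/2$, fewer than $\kappa/2$ demands of $\mathcal D^*$ are open. This gives both inequalities for the next phase.

If no earlier phase returns, we reach one with $1\le\kappa\le2$. Were that phase also to fail, no demand of $\mathcal D^*$ would be open, contradicting $|\mathcal D(F)|<k$. ∎

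**Lemma 12.** *Every phase ends with $c(F)\le(6+8m+112m/\gamma)B$.*

*Proof.* By Lemma 11, $|U\cap\mathcal D^*|\ge k-\kappa$ and $|U|<k$, so $|U\setminus\mathcal D^*|<\kappa$. The forest $F^*$ therefore has prize-collecting value at most $\mathrm{OPT}+B\le2B$. It follows that step 2(a) spends at most $6B$ and leaves at most $6\kappa$ demands of $U$ unconnected. At that point,
$$|\mathcal D(F)|\ge|U|-6\kappa\ge k-7\kappa .$$
Thus the candidates added in step 2(b), apart from the last one, have total gain less than $7\kappa$. Their total cost is at most $7\kappa\cdot16mB/(\gamma\kappa)=112mB/\gamma$. The last candidate costs at most $8mB$. ∎

The output is built within a single phase. Since $B\le2\,\mathrm{OPT}$ and $m\le2\sqrt\theta$, it costs $O(\sqrt\theta)\cdot\mathrm{OPT}$. This proves Theorem 1.

## 4 Lower Bounds and the Classification

### 4.1 The square root is necessary

Manurangsi [16, Theorem 1] shows the following under Almost-ETH, for every fixed $\delta\in(0,1)$. Given an $N$-vertex graph $\Gamma$ and an integer $K$, no polynomial-time algorithm distinguishes the case that $\Gamma$ has a $K$-clique from the case that every $K$ vertices span at most $\rho\binom K2$ edges, where $\rho=2^{-(\log N)^{1-\delta}}$. Instances with bounded $K$ can be solved by enumeration. We may therefore assume that $K$ is as large, and $\rho$ as small, as any prescribed constants require.

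**Proof of Theorem 2.** The network has a hub joined to each $u\in V(\Gamma)$ by an edge of cost $1$. Each $u$ has $t$ further neighbors $(u,1),\dots,(u,t)$, attached at zero cost. For $u\ne v$, the pair $\{(u,i),(v,j)\}$ is a demand if $i=j$ or $uv\in E(\Gamma)$. Set $k=t^2\binom K2$. If there are fewer than $k$ demands, then $\Gamma$ has no $K$-clique and we answer directly.

The $t$ sets $V(\Gamma)\times\{i\}$ are cliques covering $H$. Hence the independence number of $H$ is at most $t$, and so is $\theta$.

A $K$-clique gives a solution of cost $K$. In the other case, consider a feasible solution that buys the hub edges of a set $S$ of size $s$. It connects at most $t^2\binom s2$ demands, so $s\ge K$. By averaging over its $K$-subsets, $S$ spans at most $\rho\binom s2$ edges of $\Gamma$. Consequently,
$$t^2\binom K2\le t\binom s2+t^2\rho\binom s2,\qquad\text{and so}\qquad s\ge\frac{K-1}{\sqrt{1/t+\rho}} .$$
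For large $K$ and small $\rho$, the right side exceeds $(\sqrt t-\varepsilon)K$. An algorithm with ratio $\sqrt t-\varepsilon$ would thus distinguish the two cases. ∎

### 4.2 Proof of Theorem 3

**Case 1: boundedly many edges.** There are boundedly many demand endpoints. Enumerate their partitions in which at least $k$ demands lie within parts. For each partition, compute a minimum Steiner tree on every part [10]. The cheapest union is optimal.

**Case 2: unboundedly many edges, with a matching and a thorny clique omitted.** By heredity, there is a single $t$ such that $\mathcal H$ omits both $M_t$ and $K_t^+$. We claim that every $H\in\mathcal H$ has $\theta(H)<4^t$.

Otherwise, Ramsey's theorem gives an independent set or a clique of size $t$ in the core of an induced thorny subgraph. In the first case, taking one pendant vertex at each of these core vertices gives an induced $M_t$. In the second case, each of them has core degree at least $t-1$, and hence at least $t$ pendant vertices. This gives an induced $K_t^+$. Both are excluded, so Theorem 1 yields the constant ratio $O(2^t)$.

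For hardness, note that a graph with $e$ edges and maximum degree $D$ has an induced matching of size at least $e/(2D^2)$, found greedily. Degrees in $\mathcal H$ are therefore unbounded. Applying Ramsey's theorem to large neighborhoods, and then using heredity, shows that $\mathcal H$ contains all cliques or all stars. Placing a clique or a star on the terminals of a Steiner tree instance, with $k=d$, reproduces that instance exactly. Steiner tree is APX-hard [5].

**Case 3: all matchings or all thorny cliques.** Take any instance, with demands $\{a_i,b_i\}$ for $1\le i\le d$. For each $i$, attach one new vertex $a_i'$ to $a_i$ and $\mu$ new vertices to $b_i$, using zero-cost edges. Replace the $i$th demand by the $\mu$ demands between $a_i'$ and these $\mu$ vertices. The new requirement is $k\mu$.

If $\mathcal H$ contains all matchings, take $\mu=1$, so that the demand graph is $M_d$. Otherwise, take $\mu=d^2$ and add all demands $\{a_i',a_j'\}$. The demand graph is then an induced subgraph of $K^+_{d^2}$, and so belongs to $\mathcal H$.

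The new vertices are leaves of the network, and their edges may be included in any solution for free. A forest connecting $j$ original demands then connects at least $j\mu$ new demands. It connects fewer than $(j+1)\mu$, because the number of added clique demands is less than $\mu$. Thus it meets the new requirement exactly when $j\ge k$, and its cost is unchanged.

Finally, under Almost-ETH the unrestricted problem has no polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation for any fixed $\varepsilon>0$ [16, Corollary 2]. Our reduction increases $n$ only polynomially, so the same statement holds for $\mathcal H$. ∎

## 5 Concluding Remarks

**A general reduction.** Section 3 uses the demand graph only through Lemma 10 and the cost bound on candidates. Suppose that a subroutine approximates the minimum density of a budgeted tree within a factor $\alpha$, for any set of remaining demands, while exceeding the budget by a factor $\beta$. The same phases then give an $O(\alpha+\beta)$-approximation, compared with $O(\alpha\log d+\beta)$ from the Lagrangian method of [20].

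**Arbitrary profits.** Our theorems count each demand once, and this assumption is needed. If demands may carry arbitrary non-negative profits, then zero profits allow a complete demand graph to simulate any other.

**Individual classes.** Theorem 2 shows that $\sqrt\theta$ is the correct order as a function of $\theta$, but it does not determine the best ratio for each class. Its hard instances contain large cliques. It would be interesting to know whether bipartite demand graphs with no induced $M_t$ admit a ratio independent of $t$, in time polynomial for each fixed $t$.
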